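# Treating Infected Nodes Below the Epidemic Threshold via Sharp Bounds on Cascade Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some infected individuals can be treated, choosing them to minimize the expected number of new infections is the `MINT` problem of Kangaslahti et al. Its known approximation ratios grow polynomially with the number of infected individuals. We ask how well it can be solved below the epidemic threshold. On any class of networks closed under gluing at infected nodes, ranking individuals by their own expected spread achieves the class's *overlap ratio*, up to a factor $1+\varepsilon$. Under the Small Set Expansion Hypothesis, achieving any smaller constant is NP-hard. We then determine the overlap ratio, unconditionally, for two classes that leave the degrees of infected nodes unrestricted. If the transmission probabilities into each uninfected node sum to at most $R<1$, it equals the mean of the Yaglom limit of a Poisson($R$) branching process, which grows as $1/(2(1-R))$. If each uninfected node has at most $\Delta\ge3$ contacts, probabilities are at most $p$, and $\eta=1-p(\Delta-1)>0$, it is $\Theta\big(1/(\eta\ln^2(2/\eta))\big)$. Both ratios are infinite at and above the threshold.

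## 1 Introduction

Viral suppression prevents onward transmission of HIV, but the support needed to achieve it is scarce. Kangaslahti, Choo, Tambe, van Heerden and Johnson [KCT+26] model its allocation as Minimizing Infection via Node Treatment (`MINT`): treat $k$ members of an infected set $\mathbf P$ so that the rest cause as few new infections as possible. Their algorithm `CAST` has ratio $2\sqrt{|\mathbf P|}$ with an additive error. They also show that `MINT` contains Minimum-$k$-Union, for which a polynomial ratio is conjectured to be necessary.

That reduction uses edges that transmit with certainty. Meanwhile, in their experiments, the lead of `CAST` over simple baselines narrows as transmission probabilities fall. This suggests a question. *How does the best achievable ratio for `MINT` depend on transmissibility, and when is a simple priority list as good as any efficient algorithm?*

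**Contributions.** We answer this question for worst-case approximation ratios. Hardness statements assume the Small Set Expansion Hypothesis (SSEH), and the hard instances have infected nodes of unbounded degree. All other statements are unconditional.

1. **Optimality of Ranking:** A single priority list approximates `MINT` for all budgets at once, within $1+\varepsilon$ times the overlap ratio. On every class closed under gluing, any constant below the overlap ratio is hard to achieve (Theorem 8).
2. **Bounded Exposure:** When incoming probabilities sum to at most $R<1$, the overlap ratio is exactly the Yaglom mean $Y(R)$ (Theorem 11). For example, $Y(0.5)<1.54$ and $Y(0.9)<5.74$, whatever the size of the network.
3. **Bounded Contacts:** When uninfected nodes have at most $\Delta$ contacts and probabilities are at most $p$, the ratio is finite exactly when $\eta=1-p(\Delta-1)$ is positive. It is then $\Theta\big(1/(\eta\ln^2(2/\eta))\big)$ (Theorem 13). The networks attaining this order are built from random walk in the plane.

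## 2 Preliminaries and Related Work

**Notation.** Sets are bold, networks and realizations are calligraphic, and classes of networks are sans-serif. Edge probabilities and the parameters $R,p$ are rational. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

**Standard tools.** We use four classical results.

**Theorem 1.**

* (a) [Hoe63] The average of $m$ i.i.d. variables in $[0,B]$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2/B^2}$.
* (b) [Har60] Two non-increasing functions of independent bits have non-negative covariance.
* (c) [DE51] Simple random walk on $\mathbb Z^2$ avoids its starting point during steps $1,\dots,n$ with probability $(\pi+o(1))/\ln n$.
* (d) [ES63] For each $\Delta\ge3$, there are finite $\Delta$-regular graphs of arbitrarily large girth.

**Spread model.** A *network* $\mathcal G=(\mathbf P\cup\mathbf N,\mathbf E,w)$ is a directed graph on positive (infected) nodes $\mathbf P$ and negative nodes $\mathbf N$, with no edges into $\mathbf P$. In the Independent Cascade model [KKT03], each edge $e$ is *live* independently with probability $w_e$. For $\mathbf T\subseteq\mathbf P$, let $\sigma(\mathbf T)$ be the expected number of negative nodes reachable from $\mathbf T$ along live edges. We write $\sigma(v)$ for $\sigma(\{v\})$.

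**Definition 2** (`MINT` [KCT+26]). Given $\mathcal G$ and a budget $k\le|\mathbf P|$, choose $\mathbf S\subseteq\mathbf P$ with $|\mathbf S|\le k$ to minimize $F(\mathbf S)=\sigma(\mathbf P\setminus\mathbf S)$.

**Minimum-$k$-Union and submodular minimization.** `CAST` calls the $2\sqrt m$-approximation of [CDK+18] for Minimum-$k$-Union on $m$ sets. The ratio was improved to $O(m^{1/4+\varepsilon})$ in [CDM17], where the exponent is conjectured to be tight. Neither guarantee improves when transmission is weak.

Ranking by singleton values is the modular upper bound method, which Iyer, Jegelka and Bilmes [IJB13] analyze in terms of curvature. They prove lower bounds in the value-oracle model. We use the same rule. Our contribution is its sharp analysis for cascades, together with matching hardness on explicitly given networks.

**Interventions and thresholds.** Blocking uninfected nodes [WWW+24] and deleting edges [YSPJ20, BDS+22] lead to different objectives. Upper bounds on subcritical spread appear in [LSV14], whereas we need lower bounds on joint spread relative to individual spreads. Chen and Mossel [CM24] establish a computational threshold for influence maximization in Ising models.

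**Branching processes and percolation.** The Yaglom limit and the linearizing function $\psi$ of Section 5.1 are classical [AN72]. Section 5.2 uses a weighted second moment in the style of Lyons [Lyo92] and a path decomposition like that of Aizenman and Newman [AN84]. Our planar construction is guided by the inverse-square hitting probabilities of critical branching random walk [LL15].

**Small-set expansion.** For a matrix $A$, write $A(\mathbf X,\mathbf X')=\sum_{x\in\mathbf X,y\in\mathbf X'}A_{xy}$.

**Hypothesis 3** (SSEH [RS10, RST12]). For every $\zeta>0$ there is $\mu\in(0,1)$ such that the following problem is NP-hard. Given a symmetric non-negative rational $n\times n$ matrix $A$ with unit row sums, where $s=\mu n$ is an integer, distinguish between:

* **Yes:** some $\mathbf X\subseteq[n]$ of size $s$ has $A(\mathbf X,\mathbf X)\ge(1-\zeta)s$.
* **No:** every $\mathbf X\subseteq[n]$ of size $s$ has $A(\mathbf X,\mathbf X)\le\zeta s$.

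The closest hardness result we know is the factor $2-\varepsilon$, under SSEH, for choosing vertices that touch few edges [GK15]. Our reduction samples independent neighbors of a vertex, as in [RS10, LRV13]. Turning a finite example into a hardness result follows the spirit of [Rag08].

## 3 Formalizing Cascade Overlap

The sum $\sum_{v\in\mathbf T}\sigma(v)$ counts a negative node once for each source that reaches it, while $\sigma(\mathbf T)$ counts it once. We measure the largest discrepancy.

**Definition 4** (Overlap ratio). Let $\rho(\mathcal G)$ be the least $\rho\ge1$ such that
$$\sum_{v\in\mathbf T}\sigma(v)\le\rho\,\sigma(\mathbf T)\qquad\text{for all }\mathbf T\subseteq\mathbf P.$$
For a class $\mathsf C$ of networks, let $\rho(\mathsf C)=\sup_{\mathcal G\in\mathsf C}\rho(\mathcal G)$.

**Definition 5** (Bounded exposure and bounded contacts).

* $\mathsf D(R)$ consists of the networks in which $\sum_y w_{(y,u)}\le R$ for every $u\in\mathbf N$.
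* $\mathsf U(\Delta,p)$ consists of the networks in which all $w_e\le p$ and every negative node has at most $\Delta$ contacts. Two nodes are *contacts* if an edge joins them in either direction.

The epidemic thresholds of these classes are $R=1$ and $p(\Delta-1)=1$. The second class suits networks built from undirected contact data, as in [KCT+26]. The two directions of a contact may have different probabilities.

**Definition 6** (Closed class). A *gluing* of $\mathcal G$ consists of a new set of positive nodes and finitely many disjoint copies of $\mathcal G[\mathbf N]$. Each copy comes with an injection $\iota$ from a subset of $\mathbf P$ to the new positive nodes. For $v$ in that subset, each edge $(v,u)$ is reproduced, with its weight, from $\iota(v)$ to the copy of $u$. A class is *closed* if it contains all gluings of its members.

Both classes above are closed, because a copied negative node has only a subset of the edges of its original. Spread in a gluing is additive over the copies, because no path passes through a positive node.

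Bounded exposure does not control the total curvature $1-\min_v\big(\sigma(\mathbf P)-\sigma(\mathbf P\setminus\{v\})\big)/\sigma(v)$, so guarantees stated in that parameter give no constant for $\mathsf D(R)$.

**Proposition 7.** For every $R\in(0,1)$, the total curvature can be arbitrarily close to $1$ on $\mathsf D(R)$.

*Proof.* Take a path $u_1\to\dots\to u_L$ and positive nodes $v_i\to u_i$, with all weights $R/2$. Give $u_L$ another $M$ out-neighbors with the same weight. As $M\to\infty$, the quotient for $v_1$ tends to $(1-R/2)^{L-1}$. ∎

## 4 Ranking by Individual Spread Estimates (`RISE`)

Algorithm 1 estimates each individual spread and sorts the estimates. Proofs omitted from this section and the next are in Appendix A.

> **Algorithm 1: `RISE`**
>
> **Input:** network $\mathcal G$, parameters $\varepsilon,\delta\in(0,1)$
> **Output:** a set $\mathbf S_k\subseteq\mathbf P$ for every budget $k$
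>
> 1. Set $m=\big\lceil\frac{|\mathbf N|^2}{2\varepsilon^2}\ln\frac{2|\mathbf P|}{\delta}\big\rceil$.
> 2. For each $v\in\mathbf P$, compute $\pi_v=1-\prod_u(1-w_{(v,u)})$. If $\pi_v=0$, set $\hat\sigma(v)=0$.
> 3. Otherwise, sample $m$ realizations conditioned on $v$ having a live out-edge. Let $\hat\sigma(v)$ be $\pi_v$ times the average number of negative nodes that $v$ reaches.
> 4. Sort $\mathbf P$ by decreasing $\hat\sigma$, and let $\mathbf S_k$ be the first $k$ nodes.

For Step 3, draw the index of the first live out-edge of $v$ from its conditional law, then draw all undetermined edges independently.

**Theorem 8.**

* (a) `RISE` runs in time polynomial in the input size, $1/\varepsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$, simultaneously for all $k$,
$$F(\mathbf S_k)\le\frac{1+\varepsilon}{1-\varepsilon}\,\rho(\mathcal G)\min_{|\mathbf S|\le k}F(\mathbf S).$$
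* (b) Assume SSEH, and let $\mathsf C$ be closed. For every constant $1\le c<\rho(\mathsf C)$, approximating `MINT` on $\mathsf C$ within $c$ is NP-hard.

The theorem rests on two lemmas. The first gives relative accuracy even when probabilities are tiny. The second turns one network with large overlap into a reduction.

**Lemma 9.** With probability at least $1-\delta$, every $v\in\mathbf P$ satisfies $|\hat\sigma(v)-\sigma(v)|\le\varepsilon\sigma(v)$.

*Proof.* If $\pi_v=0$, the estimate is exact. Otherwise each sampled count lies in $[1,|\mathbf N|]$ and has mean $\sigma(v)/\pi_v\ge1$. Apply Theorem 1(a) and a union bound. ∎

**Lemma 10.** Fix a network $\mathcal G_0$ with $m$ negative nodes and spread function $\sigma_0$, and a set $\mathbf T_0$ of $r$ of its positive nodes. Put $a=\sum_{v\in\mathbf T_0}\sigma_0(v)$ and $b=\sigma_0(\mathbf T_0)$. From an instance of Hypothesis 3 with $s\ge2$ and $\zeta\le1$, one can build in polynomial time a gluing of $\mathcal G_0$ and a budget whose `MINT` optimum, divided by $rn^{r+2}$, is

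* at most $s(b+\zeta a)$ in the Yes case;
* at least $s(a-5mr^4\zeta^{1/3})-m/n$ in the No case.

## 5 Overlap Near the Epidemic Threshold

By Theorem 8, it remains to compute the overlap ratios of the two classes.

### 5.1 Bounded exposure

Let $g(x)=1-e^{-Rx}$, with $n$th iterate $g^{n}$. Then $q_n=g^{n}(1)$ is the probability that a Poisson($R$) branching process survives for $n$ generations. Its expected size at generation $n$, given survival, is $R^n/q_n$. For $R<1$, the mean of its Yaglom limit is
$$Y(R)=\lim_{n\to\infty}R^n/q_n .$$

**Theorem 11.** For $0<R<1$ we have $\rho(\mathsf D(R))=Y(R)$, and
$$0\le Y(R)-1-\frac{R}{2(1-R)}\le\frac16\Big(\ln\frac1{1-R}-R\Big).\tag{1}$$
For $R\ge1$ we have $\rho(\mathsf D(R))=\infty$.

Fix $R<1$, and define $\psi(x)=\lim_n g^n(x)/R^n$ on $[0,1]$. The sequence is non-increasing because $g(x)\le Rx$. Since $g$ is concave and increasing, $\psi$ is concave and non-decreasing, with
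$$0\le\psi(x)\le x,\qquad\psi(g(x))=R\,\psi(x),\qquad\psi(1)=1/Y(R).$$
The upper bound in Theorem 11 comes from an inequality that holds at each node, however the paths into that node intersect.

**Lemma 12.** Let $\mathcal G\in\mathsf D(R)$ with $0<R<1$, and let $\mathbf T\subseteq\mathbf P$. For a node $u$, let $Z_u$ be the number of nodes of $\mathbf T$ that reach $u$, where a node reaches itself. Then
$$\mathbb E Z_u\le Y(R)\,\psi\big(\Pr[Z_u>0]\big).$$

*Proof.* We induct on the number of nodes. If $u$ is positive, then $Z_u$ is the constant $0$ or $1$, and equality holds.

Let $u$ be negative, with incoming edges $(y_i,u)$ of weights $w_i$ for $i=1,\dots,t$. Let $\mathbf C_i$ be the set of nodes that reach, within $\mathcal G-u$, some $y_j$ such that $j\le i$ and $(y_j,u)$ is live. Then $\mathbf C_0=\emptyset$ and $Z_u=|\mathbf C_t\cap\mathbf T|$.

For a fixed set $\mathbf C$, let $h_i(\mathbf C)$ and $f_i(\mathbf C)$ be the values of $\mathbb EZ_{y_i}$ and $\Pr[Z_{y_i}>0]$ in the network $\mathcal G-u-\mathbf C$. Set both to $0$ if $y_i\in\mathbf C$. By induction, $h_i(\mathbf C)\le Y(R)\psi(f_i(\mathbf C))$.

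The event $\mathbf C_{i-1}=\mathbf C$ depends only on edges with head in $\mathbf C$ and on the edges $(y_j,u)$ with $j<i$. On this event, no live edge of $\mathcal G-u$ enters $\mathbf C$ from outside. Hence
$$\mathbb EZ_u=\sum_iw_i\,\mathbb E\,h_i(\mathbf C_{i-1}),$$
$$\Pr[Z_u=0]=\prod_i\Big(1-w_i\,\mathbb E\big[f_i(\mathbf C_{i-1})\mid\mathbf C_{i-1}\cap\mathbf T=\emptyset\big]\Big).$$
The conditioning events have positive probability because every $w_j<1$.

Put $x_i=\mathbb Ef_i(\mathbf C_{i-1})$ and $\bar x=\sum_iw_ix_i/R\in[0,1]$. Both $f_i(\mathbf C_{i-1})$ and the indicator of $\mathbf C_{i-1}\cap\mathbf T=\emptyset$ are non-increasing in the set of live edges. By Theorem 1(b), the $i$th conditional expectation is at least $x_i$. Therefore $\Pr[Z_u>0]\ge g(\bar x)$.

Finally, apply Jensen's inequality twice, using $\sum_iw_i\le R$ and $\psi(0)=0$:
$$\frac{\mathbb EZ_u}{Y(R)}\le\sum_iw_i\psi(x_i)\le R\,\psi(\bar x)=\psi(g(\bar x))\le\psi\big(\Pr[Z_u>0]\big).\qquad∎$$

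### 5.2 Bounded contacts

In this subsection, $\Delta\ge3$, $0<p\le1$, $d=\Delta-1$, $R=pd$ and $\eta=1-R$.

**Theorem 13.** If $R<1$, then
$$\rho(\mathsf U(\Delta,p))=\Theta\left(\frac1{\eta\ln^2(2/\eta)}\right),$$
with absolute implied constants. If $R\ge1$, the ratio is infinite. Both statements also hold for the closed subclass in which every weight equals $p$ and every contact between negative nodes has edges in both directions.

The gain over Theorem 11 has a simple origin. If a second source can join a transmission path, then a walk continuing that path can follow the same contacts backwards and end at that source. Each opportunity for overlap therefore removes an opportunity for further spread. We now quantify this.

Fix $\mathcal G\in\mathsf U(\Delta,p)$ and $\mathbf T\subseteq\mathbf P$. A *source path* is a directed path of length at least $1$ starting in $\mathbf T$. Order source paths by length, and then lexicographically by their node sequences. A source path is *canonical* if it is the first live path between its endpoints. Prefixes of canonical paths are canonical, since substituting an earlier prefix would yield an earlier path.

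Let $\nu(\gamma)$ be the probability that $\gamma$ is canonical. Given that $\gamma$ is live, this event is non-increasing in the other edges. So for any set $\mathbf A$ of edges outside $\gamma$, Theorem 1(b) gives
$$\Pr[\gamma\text{ is canonical and all of }\mathbf A\text{ is live}]\le p^{|\mathbf A|}\nu(\gamma).\tag{2}$$

A *return path* for $\gamma$ is a source path that has the same last node as $\gamma$ and is otherwise disjoint from it. Let $r_i(\gamma)$ count those of length $i$, and define
$$\alpha_j=R^{-j}\sum_{|\gamma|=j}\nu(\gamma),\qquad\beta(j,i)=R^{-j}\sum_{|\gamma|=j}\nu(\gamma)\,d^{-i}r_i(\gamma).$$
Both vanish for large $j$. Each source has exactly one canonical path to each negative node it reaches, so
$$\sum_{v\in\mathbf T}\sigma(v)=\sum_{j\ge1}R^j\alpha_j.\tag{3}$$

**Lemma 14.** For all $j,I\ge1$, we have $\sum_{i=1}^I\beta(j,i)\le\alpha_j-\alpha_{j+I}$. In particular, $\alpha_j$ is non-increasing.

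*Proof.* Fix $\gamma$ of length $j$, and let $e_I(\gamma)$ count its extensions to source paths of length $j+I$. Continue $\gamma$ by a random walk on contacts. At a negative node, the walk moves to each contact other than the preceding node with probability $1/d$, and halts with the remaining probability. It also halts on entering $\mathbf P$.

Consider the events that the walk traces a given return path of length at most $I$ backwards, or that its first $I$ steps trace a given extension. These events are pairwise disjoint, so
$$\sum_{i\le I}d^{-i}r_i(\gamma)+d^{-I}e_I(\gamma)\le1.$$
By (2) and the prefix property, $\alpha_{j+I}\le R^{-j}\sum_{|\gamma|=j}\nu(\gamma)d^{-I}e_I(\gamma)$. Multiply the displayed inequality by $R^{-j}\nu(\gamma)$ and sum over $\gamma$. ∎

Theorem 13 follows from two further lemmas. Lemma 15 converts Lemma 14 into a lower bound on joint spread, and Lemma 16 supplies matching examples.

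**Lemma 15.** Suppose $R\le1$. For integers $L,b\ge1$, write $\bar\alpha_b=\frac1b\sum_{j\le b}\alpha_j$. Then
$$\Big(R^L\alpha_L\ln\big(1+\tfrac{L}{b+1}\big)\Big)^2\le6\,\sigma(\mathbf T)\,\bar\alpha_b.$$

**Lemma 16.** For every $n\ge1$, the subclass in Theorem 13 contains a network $\mathcal G$ with
$$\rho(\mathcal G)\gtrsim\frac{\sum_{j=1}^nR^j}{\ln^2(2n)}\quad\text{if }R\le1,\qquad\rho(\mathcal G)\gtrsim\frac{R^n}{n^2\ln(2n)}\quad\text{if }R>1.$$

## 6 Conclusion and Discussion

Under SSEH, the best constant approximation for `MINT` on a closed class is its overlap ratio. For bounded exposure and bounded contacts, this ratio is finite precisely below the epidemic threshold. There, a priority list gives a guarantee independent of population size, and the list remains valid when the budget changes.

The guarantee also extends to group quotas, one form of the fairness constraints raised in [KCT+26]. The proof of Theorem 8(a) applies unchanged to any family of treatment sets over which $\sum_{v\in\mathbf S}\hat\sigma(v)$ can be maximized efficiently. Limitations are discussed in Appendix B.

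## A Deferred proofs

### Proof of Lemma 10

**Construction.** Identify $\mathbf T_0$ with $\mathbb Z_r$, and let $M=n^{r+2}$. The new positive nodes are $[n]\times\mathbb Z_r$. For every $x\in[n]$, tuple $(y_i)_{i\in\mathbb Z_r}\in[n]^r$ and shift $t\in\mathbb Z_r$, create $\lfloor M\prod_iA_{xy_i}\rfloor$ copies with injection $i\mapsto(y_i,i+t)$. The budget is $r(n-s)$. Since $\mathcal G_0$ is fixed, this takes polynomial time.

By monotonicity, it suffices to consider untreated sets $\mathbf T$ of size $rs$. Given $x$, draw the $y_i$ independently from row $x$ of $A$, draw $t$ uniformly, and put
$$\mathbf I_x=\{i:(y_i,i+t)\in\mathbf T\},\qquad\Phi(\mathbf T)=\sum_x\mathbb E\,\sigma_0(\mathbf I_x).$$
Spread is additive over copies, and rounding loses at most $m$ for each of the $rn^{r+1}$ index choices. Hence
$$\Phi(\mathbf T)-m/n\le\sigma(\mathbf T)/(rM)\le\Phi(\mathbf T).$$

**Yes case.** Take $\mathbf T=\mathbf X\times\mathbb Z_r$. Each $x\in\mathbf X$ contributes at most $b$ to $\Phi$. By subadditivity, each $x\notin\mathbf X$ contributes at most $aA(x,\mathbf X)$. Thus $\Phi(\mathbf T)\le sb+\zeta sa$.

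**No case.** Inclusion–exclusion at each negative node gives
$$\sigma_0(\mathbf I)\ge\sum_{i\in\mathbf I}\sigma_0(i)-m\binom{|\mathbf I|}2.$$
The columns of $A$ sum to $1$ and $t$ is uniform, so $\sum_x\Pr[i\in\mathbf I_x]=|\mathbf T|/r=s$ for each $i$. Let $\mathbf U$ be the projection of $\mathbf T$ to $[n]$, so that $s\le|\mathbf U|\le rs$. Two distinct indices both lie in $\mathbf I_x$ with probability at most $A(x,\mathbf U)^2$. Therefore
$$\Phi(\mathbf T)\ge sa-\frac{mr^2}2\sum_xA(x,\mathbf U)^2.\tag{4}$$

Let $\tau=\zeta^{1/3}$ and $\mathbf W=\mathbf U\cup\{x:A(x,\mathbf U)\ge\tau\}$. Then $s\le|\mathbf W|\le2rs/\tau$. A uniform $s$-subset of $\mathbf W$ contains any given one or two of its elements with probability at least $s^2/(2|\mathbf W|^2)$. Averaging the No condition over these subsets gives
$$A(\mathbf W,\mathbf W)\le2\zeta|\mathbf W|^2/s\le8r^2\tau s.$$
It follows that $\sum_xA(x,\mathbf U)^2\le\tau|\mathbf U|+A(\mathbf W,\mathbf W)\le9r^2\tau s$. Substituting into (4) finishes the proof. ∎

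### Proof of Theorem 8

(a) The running time is immediate from Algorithm 1. Assume the event of Lemma 9. Let $\mathbf T=\mathbf P\setminus\mathbf S_k$, and let $\mathbf T^\star$ be an optimal untreated set. Then
$$(1-\varepsilon)\sigma(\mathbf T)\le\sum_{v\in\mathbf T}\hat\sigma(v)\le\sum_{v\in\mathbf T^\star}\hat\sigma(v)\le(1+\varepsilon)\rho(\mathcal G)\,\sigma(\mathbf T^\star).$$

(b) Choose $\mathcal G_0\in\mathsf C$ and $\mathbf T_0$ with $a/b>c$, and apply Lemma 10. The resulting network lies in $\mathsf C$. For a small enough constant $\zeta$ and all large $n$, the No bound exceeds $c$ times the Yes bound. ∎

### Proof of Theorem 11

**The estimate (1).** For $t>0$, we have
$$\frac1t+\frac12\le\frac1{1-e^{-t}}\le\frac1t+\frac12+\frac t{12},$$
because $1/z\le\coth z\le1/z+z/3$. Let $R\le1$ and take $t=Rq_n$. The left inequality gives $1/q_{n+1}\ge1/q_n+1/2$, so $q_n\le2/(n+2)$. With $Y_n=R^n/q_n$, we obtain $Y_0=1$ and
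$$\frac{R^{n+1}}2\le Y_{n+1}-Y_n\le\frac{R^{n+1}}2+\frac{R^{n+2}}{6(n+2)}.$$
For $R<1$, summing shows that $Y(R)$ exists and satisfies (1). For $R=1$, it shows that $Y_n\to\infty$.

**Upper bound.** By Lemma 12 and $\psi(x)\le x$,
$$\sum_{v\in\mathbf T}\sigma(v)=\sum_{u\in\mathbf N}\mathbb EZ_u\le Y(R)\sum_{u\in\mathbf N}\Pr[Z_u>0]=Y(R)\,\sigma(\mathbf T).$$

**Lower bound.** Let $R\le1$. Take a complete $D$-ary tree of depth $n$ with positive leaves, and direct its edges towards the root with weight $R/D$. Give the root $M$ new out-neighbors through edges of weight $R$. This network lies in $\mathsf D(R)$.

The expected number of leaves reaching the root is $R^n$. The probability that at least one does is $g_D^n(1)$, where $g_D(x)=1-(1-Rx/D)^D$. As $M\to\infty$, the quotient $\sum_v\sigma(v)/\sigma(\mathbf P)$ tends to $R^n/g_D^n(1)$, which tends to $Y_n$ as $D\to\infty$. Thus $\rho(\mathsf D(R))\ge\sup_nY_n$. For $R>1$, use $\mathsf D(1)\subseteq\mathsf D(R)$. ∎

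### Proof of Lemma 15

Let $\operatorname{dist}$ denote directed distance along live edges. For $u\in\mathbf N$, define
$$X_u=\sum_{v\in\mathbf T:\ v\text{ reaches }u}\frac1{\operatorname{dist}(v,u)+b}.$$
Since $\sum_u\Pr[X_u>0]=\sigma(\mathbf T)$, Cauchy–Schwarz gives
$$\Big(\sum_u\mathbb EX_u\Big)^2\le\sigma(\mathbf T)\sum_u\mathbb EX_u^2.$$
By the monotonicity in Lemma 14,
$$\sum_u\mathbb EX_u=\sum_j\frac{R^j\alpha_j}{j+b}\ge R^L\alpha_L\ln\Big(1+\frac L{b+1}\Big).$$
It remains to show that $\sum_u\mathbb EX_u^2\le6\bar\alpha_b$.

**Equal sources.** Splitting the sum at $j=b$, these terms contribute at most
$$\sum_j\frac{\alpha_j}{(j+b)^2}\le\frac{\bar\alpha_b}b+\frac{\alpha_b}{2b}\le2\bar\alpha_b.$$

**Distinct sources.** Take an ordered pair $v\ne v'$ of sources that both reach $u$. Let $y$ be the first node on the canonical path from $v'$ to $u$ that also lies on the canonical path from $v$ to $u$. We obtain three edge-disjoint live paths:

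* the prefix $\gamma$ from $v$ to $y$, which is canonical and has some length $j\ge1$;
* the prefix from $v'$ to $y$, which is a return path for $\gamma$ of some length $i\ge1$;
* the rest of the path from $v$, running from $y$ to $u$, of some length $l\ge0$.

These paths determine $(v,v',u)$. Canonical paths are shortest, so $\operatorname{dist}(v,u)=j+l$ and $\operatorname{dist}(v',u)=i+l$.

Given $\gamma$, there are at most $r_i(\gamma)d^l$ choices for the other two paths. By (2), each choice occurs with probability at most $\nu(\gamma)p^{i+l}$. The total contribution is therefore at most
$$\sum_{j,i\ge1}\sum_{l\ge0}\frac{R^{i+j+l}\beta(j,i)}{(j+l+b)(i+l+b)}\le\sum_{j,i\ge1}\beta(j,i)\,\kappa(j,i),$$
where $\kappa(j,i)=\big((j+b-1)(i+b-1)\big)^{-1/2}$. Here we used $R\le1$ and Cauchy–Schwarz in $l$.

Put $\theta_t=\alpha_t-\alpha_{t+1}\ge0$. Lemma 14 says that $\sum_{i\le I}\beta(j,i)\le\sum_{i\le I}\theta_{j+i-1}$ for every $I$. Since $\kappa(j,i)$ is positive and decreasing in $i$, summation by parts gives
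$$\sum_{j,i}\beta(j,i)\kappa(j,i)\le\sum_{t\ge1}\theta_t\sum_{i+j=t+1}\kappa(j,i).$$
The inner sum is at most $t/b$, because $\kappa\le1/b$. It is also at most $\sum_{i+j=t+1}(ij)^{-1/2}\le4$. So distinct sources contribute at most
$$\frac4b\sum_t\theta_t\min(t,b)=4\bar\alpha_b.\qquad∎$$

### Proof of Lemma 16

**Construction.** Let $\mathcal K$ be a $\Delta$-regular graph on $m$ vertices with girth greater than $2\ell+1$, where $\ell\ge n$ will be large (Theorem 1(d)). Give each edge $xy$ an independent uniform step $\xi(x,y)\in\{\pm e_1,\pm e_2\}$, with $\xi(y,x)=-\xi(x,y)$.

Let $\mathbf B=\{-n,\dots,n\}^2$. The nodes of $\mathcal G$ are the pairs $(x,z)$, where $x$ is a vertex of $\mathcal K$ and $z\in\mathbf B$ is the node's *position*. For each edge $xy$, make $(x,z)$ and $(y,z+\xi(x,y))$ contacts whenever both exist. The $m$ nodes at position $0$ are positive. Each contact carries an edge of weight $p$ in every direction that ends at a negative node. This network lies in the required subclass.

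**Individual spreads.** From each $x$ there are $\Delta d^{j-1}$ paths of length $j\le n$ in $\mathcal K$, and all these paths have different endpoints. Lifted from $(x,0)$, the positions along any one of them form a simple random walk that stays in $\mathbf B$. By Theorem 1(c), it avoids returning to $0$ with probability $\gtrsim1/\ln(2n)$. In that case the lift is live with probability $p^j$. Hence
$$\mathbb E_\xi\sum_{v\in\mathbf P}\sigma(v)\gtrsim\frac m{\ln(2n)}\sum_{j=1}^nR^j.\tag{5}$$
For $R>1$, the bound $\sigma(\mathbf P)\le m(2n+1)^2$ finishes the proof. Assume from now on that $R\le1$.

**Joint spread along short paths.** Fix a negative node $(x,z)$. Every path in $\mathcal G$ projects to a non-backtracking walk in $\mathcal K$. So a path of length at most $\ell$ ending at $(x,z)$ is the lift of a path towards the root in the depth-$\ell$ tree around $x$. The steps $\xi$ assign positions to this tree, starting from $z$ at the root.

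Consider a non-root vertex with $t$ levels below it and position $z'$. Let $Q_t(z')$ be the probability, over steps and live edges, that its lift is reached from $\mathbf P$ through its subtree. Then $Q_t(0)=1$, $Q_t$ vanishes outside $\mathbf B$, and $Q_0$ vanishes away from $0$. Write a bar for the average over the four lattice neighbors. Independence of the subtrees gives
$$Q_{t+1}=1-(1-p\bar Q_t)^d\le\bar Q_t-\bar Q_t^2/4\qquad\text{on }\mathbf B\setminus\{0\}.$$
The inequality uses $p\le1/d$ and $(1-q/d)^d\ge(1-q/2)^2$ for $q\in[0,1]$.

We claim that $Q_t\le U$, where $U(z')=12/D$ and $D=12+|z'|^2$. The average of $U$ over $z'\pm e_i$ is
$$\frac{12(D+1)}{(D+1)^2-4(z'_i)^2}\le\frac{12}{D-3}.$$
The map $q\mapsto q-q^2/4$ is increasing on $[0,2]$, and $12/(D-3)<2$. So $Q_t\le U$ implies
$$Q_{t+1}(z')\le\frac{12}{D-3}-\frac{36}{(D-3)^2}\le\frac{12}D$$
on $\mathbf B\setminus\{0\}$, and the claim follows by induction. A short path therefore infects $(x,z)$ with probability at most $\Delta p\,\bar U(z)\le18/(9+|z|^2)$.

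**Joint spread along long paths.** For a live path of length greater than $\ell$, take a union bound over its last $\ell$ edges. The probability that such a path ends at $(x,z)$ is at most $\Delta d^{\ell-1}p^\ell\le3/2$ times the probability that simple random walk from $z$ stays in $\mathbf B$ for $\ell$ steps. For large $\ell$, this product is at most $1/|\mathbf B|$ for every $z$.

There are $8j$ points of sup-norm $j$, so
$$\mathbb E_\xi\,\sigma(\mathbf P)\le m\Big(1+\sum_{j=1}^n\frac{144}j\Big)\lesssim m\ln(2n).$$
Comparing with (5), some choice of $\xi$ has the required overlap ratio. ∎

### Proof of Theorem 13

**The case $R<1/2$.** The claimed order is constant and $\rho\ge1$, so only the upper bound needs proof. Let $\lambda_u=\sum_{v\in\mathbf T}w_{(v,u)}$, which is at most $\Delta p<1$. Counting direct infections gives
$$\sigma(\mathbf T)\ge\sum_u(1-e^{-\lambda_u})\ge\frac12\sum_u\lambda_u=\frac{R\alpha_1}2.$$
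By (3) and Lemma 14, $\sum_{v\in\mathbf T}\sigma(v)\le R\alpha_1/(1-R)\le4\sigma(\mathbf T)$.

**Upper bound for $1/2\le R<1$.** Let $n=\lfloor1/\eta\rfloor$, so that $R^j\ge1/4$ for all $j\le n$. Define
$$K=\max_{1\le j\le n}\alpha_j\ln^2(2j).$$
Let $L$ attain the maximum, and set $b=\lceil\sqrt L\rceil\le L$. We use the elementary estimate $\sum_{j\le t}\ln^{-2}(2j)\lesssim t/\ln^2(2t)$. It gives
$$\bar\alpha_b\lesssim\frac K{\ln^2(2b)}\lesssim\frac K{\ln^2(2L)}.$$
Also $\ln\big(1+L/(b+1)\big)\ge\ln(1+\sqrt L/3)\gtrsim\ln(2L)$. Lemma 15 now yields
$$\frac{K^2}{\ln^2(2L)}\lesssim\sigma(\mathbf T)\,\frac K{\ln^2(2L)},$$
so $K\lesssim\sigma(\mathbf T)$. By (3) and the monotonicity of $\alpha_j$,
$$\sum_{v\in\mathbf T}\sigma(v)\le\sum_{j\le n}\frac K{\ln^2(2j)}+\frac{\alpha_n}\eta\lesssim\frac{\sigma(\mathbf T)}{\eta\ln^2(2/\eta)}.$$

**Lower bounds.** For $1/2\le R<1$, apply Lemma 16 with $n=\lfloor1/\eta\rfloor$. For $R\ge1$, let $n\to\infty$ in the same lemma. ∎

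## B Discussion

**Limitations.** This paper contains no experiments. Our conditions apply to every uninfected node, so a single hub can violate them, and we do not claim that the datasets of [KCT+26] satisfy them. Theorem 8(a) still holds on such networks, with their own overlap ratio. Optimality refers to worst-case ratios under SSEH, and `CAST` may do better than ranking on a particular network.

**Future work.** We do not determine the best achievable ratio when infected nodes also have bounded degree. The upper bounds still apply in that setting, but our reduction does not. The leading constant in Theorem 13 also remains open.
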